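# Worst-Case Exponents of Cyclic Block Gradient and Two-Kernel Proximal Algorithms in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We study two cyclic algorithms for convex minimization whose steps act in different geometries. The first is block gradient descent with $m$ blocks and the standard steps $1/L_j$. With no bound on the dimension, its worst error after $n$ cycles, relative to the squared initial distance to the solution set, is $n^{-\sin(\pi/m)+o(1)}$ for each fixed $m\ge4$ and $n^{-2\sqrt2/3+o(1)}$ for $m=2$. For $m=3$ we place the exponent between $3\sqrt5/8$ and $\sqrt3/2$. The second algorithm alternates a proximal step for a quadratic kernel with an ordinary proximal step, and we find its exact worst-case exponent in terms of the spectral bounds of the kernel. In infinite dimensions, both algorithms can generate unbounded sequences although a minimizer exists. For the block algorithm, a viscosity term restores the rate $1/n$ and gives strong convergence.

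## 1. Introduction

In what follows, $H$ is a real Hilbert space and $\varphi:H\to(-\infty,+\infty]$ is proper, lower semicontinuous, and convex. Its set of minimizers $\Omega$ is assumed to be nonempty. Given a closed convex set $C$, a bifunction $\Theta$, and a mapping $A$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$

For a strongly convex kernel $K$, the auxiliary resolvent $S_r$ (see [2]) sends $x$ to the point $u\in C$ satisfying

$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle K'(u)-K'(x),y-u\rangle\ge0,\quad\forall y\in C.\tag{2}$$

In 2014, Ceng et al. [3] combined $S_r$ with cyclic products of steps $P_C(I-\nu_kA_k)$, cyclic products of ordinary forward-backward steps, and a viscosity term. Their proof needs all the factors to be nonexpansive for one norm. They therefore assume that each $A_k$ is inverse strongly monotone on its whole domain and that $S_r$ is firmly nonexpansive for the norm of $H$.

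We ask what is lost when the factors of a cycle do not share a geometry. We take the most favorable case: $\Theta=0$, $A=0$, and every factor decreases the same function $\varphi$. With $K(x)=\frac12\langle Vx,x\rangle$, where $V$ is self-adjoint and strongly positive, the two kinds of resolvent give the algorithm

$$u_n=\operatorname*{argmin}_u\Big\{\varphi(u)+\tfrac12\langle V(u-x_n),u-x_n\rangle\Big\},\qquad x_{n+1}=(I+\partial\varphi)^{-1}u_n.\tag{3}$$

For the forward steps, let $H=H_0\oplus\cdots\oplus H_{m-1}$, with orthogonal projections $P_j$, and put $A_j=P_j\nabla\varphi$. Suppose that $A_j$ is $L_j$-Lipschitz, and hence inverse strongly monotone, in the $j$th variable. The cyclic product is then block gradient descent:

$$x_{n+1}=(I-L_{m-1}^{-1}A_{m-1})\cdots(I-L_0^{-1}A_0)x_n.\tag{4}$$

In 2013, Beck and Tetruashvili [4] proved an $O(1/n)$ error bound for (4), with a constant that involves the radius of the initial sublevel set. Saha and Tewari [5] obtained a bound in terms of the initial distance to $\Omega$ under an isotonicity assumption. If the blocks are drawn uniformly at random, the expected error after $mn$ steps is $O(d(x_0,\Omega)^2/n)$ without either hypothesis [6, 7]. Sun and Ye [8] showed that the cyclic order can lose a factor of order $m^2$ on quadratic problems. Kamri et al. [9] computed numerical worst-case bounds for finitely many cycles. Bolte and Pauwels [10] gave a bounded nonconvergent example for the different method of exact block minimization.

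As for (3), different kernels can be reconciled by passing to a product space [11], and changing metrics are covered by quasi-Fejér arguments when the changes are suitably summable [12]. Neither approach applies to two metrics that alternate forever.

In this paper we show that the change of geometry lowers the exponent of convergence. Put

$$\alpha_2=\frac{2\sqrt2}{3},\qquad \alpha_m=\sin\frac\pi m\quad(m\ge3).\tag{5}$$

For each fixed $m\ne3$, the worst error of (4) relative to $d(x_0,\Omega)^2$, over all dimensions, is $n^{-\alpha_m+o(1)}$ (Theorem 9 and Corollary 10). Thus, for $m\ge4$ and small $\varepsilon$, the cyclic order can need more than $\varepsilon^{-m/\pi}$ cycles to reach accuracy $\varepsilon$, while the random order needs $O(1/\varepsilon)$. For $m=3$ our bounds, $0.838\ldots$ and $0.866\ldots$, do not meet. Theorem 12 gives the exact worst-case exponent of (3) under $\sigma I\le V\le\nu I$; it is less than one whenever $\sigma<\nu$. The examples live in infinite dimensions and have unbounded iterates, so even weak convergence fails. Proposition 13 shows that a viscosity term removes both defects of (4).

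Our upper bounds add convexity inequalities with multipliers, as in performance estimation [13]. They also use a monotone product of a growing norm and a power of the error, an idea from the study of greedy algorithms [14]. Our lower bounds superimpose a fast periodic motion on a slow outward spiral.

## 2. Preliminaries

From now on, $C$ denotes a positive constant that may change from line to line. The notation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants. We regard $\mathbf C$ as a real Euclidean plane.

**Definition 1.** A convex Fréchet differentiable function $\varphi:H\to\mathbf R$ is *block $L$-smooth* if

$$\varphi(x+v)\le\varphi(x)+\langle\nabla\varphi(x),v\rangle+\tfrac L2\|v\|^2\tag{6}$$

for all $x\in H$ and all $v$ lying in a single block $H_j$.

Passing to the norm $(\sum_jL_j\|P_jx\|^2)^{1/2}$ does not change the iterates of (4). We use this norm, so that $L_j=1$ and $\varphi$ is block $1$-smooth. Write $\ell_y(x)=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle$. The first inequality in (8) is known [9], and three-point refinements of it are studied in [15].

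**Lemma 2.** *Let $\varphi$ be block $1$-smooth. For all $x,y,z\in H$ and all $i,j$,*

$$2\varphi(x)-\ell_y(x)-\ell_z(x)\ge\tfrac14\|A_iy+A_iz-2A_ix\|^2+\tfrac14\|A_jy-A_jz\|^2,\tag{7}$$

$$\tfrac12\|A_ix-A_iy\|^2\le\varphi(x)-\ell_y(x)\le\tfrac m2\|x-y\|^2.\tag{8}$$

*If $z_{j+1}=z_j-A_jz_j$ for $0\le j<m$ and $d=z_0-z_m$, then $\varphi(z_j)$ is nonincreasing and*

$$\varphi(z_0)-\varphi(z_m)\ge\tfrac12\|d\|^2,\qquad\|\nabla\varphi(z_j)\|\le2m\|d\|.\tag{9}$$

*Proof.* For $v\in H_i$ and $w\in H_j$, convexity and (6) give

$$\ell_y(x+v+w)+\ell_z(x+v-w)\le2\varphi(x+v)+\|w\|^2\le2\varphi(x)+2\langle A_ix,v\rangle+\|v\|^2+\|w\|^2.$$

Optimizing over $v$ and $w$ proves (7). The case $y=z$ is the left half of (8). The right half follows from (6) and $\varphi(y+v)\le\frac1m\sum_j\varphi(y+mP_jv)$.

By (6), step $j$ decreases $\varphi$ by at least $\frac12\|P_jd\|^2$. By (6) and (8), $\|A_iz_{j+1}-A_iz_j\|\le\|P_jd\|$. Since $A_iz_i=P_id$, we get $\|A_iz_j\|\le2\sqrt m\|d\|$, and (9) follows. $\square$

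The next lemma adapts smooth convex interpolation [16] by means of the convex envelope construction of [17]. The quadratic form may differ from point to point.

**Lemma 3.** *Let $(x_k,g_k,\varphi_k)\in H\times H\times\mathbf R$ be a nonempty family, and let $R_k$ be bounded, self-adjoint, strongly positive operators such that*

$$\varphi_k-\varphi_j-\langle g_j,x_k-x_j\rangle\ge\tfrac12\langle R_k(g_j-g_k),g_j-g_k\rangle,\quad\forall j,k.\tag{10}$$

*Assume that $\langle R_k^{-1}v,v\rangle\le L\|v\|^2$ whenever $v$ lies in a single block. Then some block $L$-smooth function satisfies $\varphi(x_k)=\varphi_k$ and $\nabla\varphi(x_k)=g_k$ for all $k$.*

*Proof.* Put $l_k(x)=\varphi_k+\langle g_k,x-x_k\rangle$ and $\Psi_k(x)=l_k(x)+\frac12\langle R_k^{-1}(x-x_k),x-x_k\rangle$. Condition (10) says that $\Psi_k\ge l_j$ everywhere. Let $\varphi(x)$ be the infimum of $\sum t_i\Psi_{k_i}(y_i)$ over all finite convex combinations $x=\sum t_iy_i$ and all indices $k_i$. Then $\varphi$ is convex and $l_k\le\varphi\le\Psi_k$. Hence $\varphi$ is continuous and interpolates the data.

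Translating every $y_i$ by $\pm v$ shows that $\varphi(x+v)+\varphi(x-v)\le2\varphi(x)+L\|v\|^2$ for $v$ in a single block. By convexity, the same holds for all $v$ with $mL$ in place of $L$, so $\varphi$ is Fréchet differentiable. For $v$ in a single block, $t\mapsto\varphi(x+tv)-Lt^2\|v\|^2/2$ is concave, which gives (6). $\square$

**Lemma 4** (see [18]). *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, and $\limsup b_n\le0$. Then $a_n\to0$.*

Both upper bounds rest on the following lemma.

**Lemma 5.** *Let $\{x_n\}\subset\operatorname{dom}\varphi$ and $p\in\Omega$. Put $f_n=\varphi(x_n)-\varphi(p)$, $\lambda_n=f_n-f_{n+1}$, and $d_n=x_n-x_{n+1}$. Let $c,C_0>0$ and $0\le\kappa\le2c<\Gamma$. Assume that there are vectors $g_n,v_n,q_n$ such that*

(i) *$\|d_n\|^2+\|g_n\|^2\le C_0\lambda_n$ and $\varphi(y)\ge\varphi(x_n)+\langle g_n,y-x_n\rangle-C_0\lambda_n$ for all $y\in H$ and $n\ge0$;*

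(ii) *$q_n=g_n+v_{n+1}-v_n$ and $\|v_n\|^2\le C_0(\lambda_{n-1}+\lambda_n)$ for $n\ge1$;*

(iii) *for every $k\ge1$,*

$$\sum_{n\ge k}\big(\|d_n\|^2+c^2\|q_n\|^2-\kappa\langle q_n,d_n\rangle\big)\le(\Gamma-\kappa)\sum_{n\ge k}\lambda_n+C_0(f_{k-1}-f_{k+2}).$$

*Then, for $0<\beta<2c/\Gamma$ and $n\ge1$,*

$$f_n+\frac{\|x_n-x_0\|^2}{n}\le C\big(\|x_0-p\|^2+f_0\big)n^{-\beta},\tag{11}$$

*where $C$ depends only on $\beta,c,\kappa,\Gamma,C_0$.*

*Proof.* By scaling, assume that $\|x_0-p\|^2+f_0\le1$. Fix an integer $N\ge2$. For $n\ge N$ put

$$\Lambda_n=f_{n-N}-f_{n+N},\qquad T_n=\sum_{i\ge n}\lambda_i,\qquad\bar q_n=\frac1N\sum_{i=0}^{N-1}q_{n-i},$$

$$w_n=\tfrac\kappa2q_n+\big(c-\tfrac\kappa2\big)\bar q_n,\qquad e_n=d_n-w_n.$$

In this proof $C$ may depend on $N$, while $C'$ does not.

Since $w_n/c$ is a fixed convex combination of $q_n,\dots,q_{n-N+1}$, we have $\sum_{n\ge k}\|w_n\|^2\le c^2\sum_{n\ge k}\|q_n\|^2+C\Lambda_k$. By (ii), $\bar q_n$ differs from the corresponding average of the $g_i$ by $(v_{n+1}-v_{n-N+1})/N$. Changing the order of summation and using (i) with $y=x_{i+N}$, we obtain

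$$\sum_{n\ge k}\langle\bar q_n,d_n\rangle\ge\frac1N\sum_{i\ge k}\langle g_i,x_i-x_{i+N}\rangle-\frac{C'}NT_k-C\Lambda_k\ge\Big(1-\frac{C'}N\Big)T_k-C\Lambda_k.$$

Together with (iii), these estimates yield

$$\sum_{n\ge k}\|e_n\|^2\le\Big(\Gamma-2c+\frac{C'}N\Big)T_k+C\Lambda_k.$$

Put $\eta=1/\beta-1$, so that $2c\eta>\Gamma-2c$. As $T_n\le f_n$, we can choose $N$ large and $\varepsilon>0$ small so that

$$F_n:=\sum_{i\ge n}\|e_i\|^2+\varepsilon f_n\le2c\eta f_n+C\Lambda_n.\tag{12}$$

By (ii) and telescoping, $w_n=cg_n+y_{n+1}-y_n$ for vectors $y_n$ with $\|y_n\|^2\le C\Lambda_n$. Thus $\hat x_n=x_n+y_n$ satisfies $\hat x_{n+1}=\hat x_n-cg_n-e_n$. Let $r_n=\|\hat x_n-p\|$. As long as $f_n>0$, condition (i) with $y=p$ and (12) give, for some $C_1\ge1$,

$$r_{n+1}^2\le r_n^2+2\|e_n\|r_n-\frac{F_n}\eta+C_1\Lambda_n\le\Big(1+\eta\frac{\|e_n\|^2}{F_n}\Big)r_n^2+C_1\Lambda_n.$$

Moreover, $F_{n+1}\le F_n-\|e_n\|^2$, and $(1+\eta t)(1-t)^\eta\le1$ on $[0,1]$. Hence $\big(r_n^2+C_1\sum_{i\ge n}\Lambda_i\big)F_n^\eta$ is nonincreasing. Its value at $n=N$ is at most $C$, so $\|x_n-p\|^2f_n^\eta\le C$.

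Now (i) gives $f_n\le\|g_n\|\|x_n-p\|+C_0\lambda_n\le C\lambda_n^{1/2}f_n^{-\eta/2}$. Therefore $f_n-f_{n+1}\ge f_n^{2+\eta}/C$, which implies $f_n\le Cn^{-1/(1+\eta)}=Cn^{-\beta}$. Finally, $\sum_{k\le i<2k}\|d_i\|\le(C_0kf_k)^{1/2}$. Summing over dyadic $k$ completes (11). $\square$

We turn to the tools for the lower bounds. Let $E$ be the real space $L^2(\mathbf R)$, and let $U_s$ be translation by $s$.

**Lemma 6.** *Let $0<\alpha<\beta<1$ and $a=(1-\beta)/2$. There are $\Phi_0>0$ and a smooth orbit $\psi(s)=U_s\psi(0)$ in $E$, with $|\langle\psi^{(i)}(s),\psi(s+u)\rangle|\le C_ie^{-a|u|}$ for all $i\ge0$, such that*

$$X(\tau)=\tau^a\psi(\log\tau),\qquad Y(\tau)=\tau^{a-1}(a\psi-\psi')(\log\tau),\qquad\Phi(\tau)=\Phi_0\tau^{-\beta}$$

*have the following properties for $\tau,\tau'>0$.*

(a) *The angle $\vartheta$ between $Y$ and $-X'$ is constant, and $\alpha<\cos\vartheta<1$.*

(b) *With $\tau_*=\min\{\tau,\tau'\}$ and a constant $c_*>0$,*

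$$B(\tau,\tau'):=\Phi(\tau')-\Phi(\tau)-\langle Y(\tau),X(\tau')-X(\tau)\rangle\ge c_*\tau_*^{-\beta}\min\{1,\log^2(\tau'/\tau)\}.$$

(c) *$\Phi'=\langle Y,X'\rangle$. Also, $\langle Y',X'\rangle$ is a positive multiple of $\tau^{2a-3}$, and $\langle Y,X\rangle-\Phi$ is a positive multiple of $\tau^{-\beta}$.*

*Proof.* Take $b\in(a,1-a)$ and let $\rho_0(u)=be^{-a|u|}-ae^{-b|u|}$. This is a $C^2$ function with positive Fourier transform. Let $\rho=\rho_0*\phi$, where $\phi$ is an even smooth probability density with small support and nonnegative Fourier transform. Taking the square root of $\hat\rho$ gives a smooth orbit with $\langle\psi(s),\psi(s+u)\rangle=\rho(u)$. The required decay is inherited from $\rho_0$.

Since $\psi\perp\psi'$,

$$\cos\vartheta=\frac{-\rho''(0)-a^2\rho(0)}{-\rho''(0)+a^2\rho(0)}<1.$$

As the support of $\phi$ shrinks, this tends to $(b-a)/(b+a)$, which tends to $\beta$ as $b\to1-a$. So (a) can be arranged.

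We have $\langle Y(\tau),X(\tau e^u)\rangle=\tau^{-\beta}k(u)$, where $k(u)=e^{au}(a\rho+\rho')(u)$ and $k(+\infty)=0$. The function $J(u)=-e^{(b-a)u}k'(u)$ is the convolution of $e^{bu}\phi(u)$ with

$$J_0(u)=\begin{cases}a(a+b)^2e^{2bu}-4a^2be^{(a+b)u},&u\le0,\\a(b-a)^2,&u\ge0.\end{cases}$$

The function $J_0$ decreases from $0$ to a negative minimum and is nondecreasing afterwards. If the support of $\phi$ is small, then $J(0)>0$, and there is $u_1<0$ such that $J$ is negative on $(-\infty,u_1]$ and nondecreasing on $[u_1,\infty)$. In particular, $u(J(u)-J(0))\ge0$ for all $u$.

Set $\Phi_0=J(0)/\beta$. Then $\Phi'=\langle Y,X'\rangle$ and

$$\tau^\beta B(\tau,\tau e^u)=\int_0^u\big(J(v)e^{-(b-a)v}-J(0)e^{-\beta v}\big)dv\ge J(0)\int_0^u\big(e^{-(b-a)v}-e^{-\beta v}\big)dv.$$

Because $b-a<\beta$, this proves (b). The second derivative of $B$ in $\tau'$ at $\tau'=\tau$ equals $\langle Y',X'\rangle$, which is therefore positive. Finally, $k(0)=\int_0^\infty J(v)e^{-(b-a)v}dv\ge J(0)/(b-a)>\Phi_0$. This proves (c). $\square$

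**Definition 7.** A *cell of angle $\vartheta$* consists of a vector $\mathbf n\in\mathbf R^M$, a nonzero $\zeta\in\mathbf C$ with $|\arg\zeta|=\vartheta$, a symmetric positive semidefinite real-linear operator $R$ on $\mathbf C^M$, and finitely many triples $(\xi_j,\gamma_j,h_j)\in\mathbf C^M\times\mathbf C^M\times\mathbf R$. We require that $\sum_i\mathbf n_i(\gamma_j)_i=\zeta$ for every $j$, and that

$$h_k-h_j-\langle\gamma_j,\xi_k-\xi_j\rangle>\tfrac12\langle R(\gamma_j-\gamma_k),\gamma_j-\gamma_k\rangle\quad(j\ne k).\tag{13}$$

Suppose that a cell has the angle found in Lemma 6. We may multiply $X$ and $Y$ by positive constants and $\Phi$ by their product. After doing so, there is a linear isometry $\iota:\mathbf C\to\operatorname{span}\{\psi(0),\psi'(0)\}$ such that

$$X'(\tau)=-I_\tau1,\qquad Y(\tau)=I_\tau\zeta,\qquad\text{where }I_\tau=\tau^{a-1}U_{\log\tau}\iota.$$

We apply $I_\tau$ to $\mathbf C^M$ componentwise. Let $R_\tau$ be the operator on $E^M$ that is the copy of $R$ on $I_\tau\mathbf C^M$ and equals $\|R\|I$ on the orthogonal complement.

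Let $\mathcal O_p$ be the class of smooth curves, defined for large $\tau$, whose components $v$ satisfy

$$\|v^{(i)}(\tau)\|\le C_i\tau^{a-p-i},\qquad\sup_{\tau'>0}|\langle v^{(i)}(\tau),X(\tau')\rangle|\le C_i\tau^{2a-p-i}\quad(i\ge0).$$

A *monomial of order $p$* is a curve $\tau^{a-p}U_{\log\tau}v$, where $v$ is a linear combination of the vectors $\psi^{(i)}(0)$. It belongs to $\mathcal O_p$ by the decay in Lemma 6, and its derivative is a monomial of order $p+1$. By Taylor's formula, its value at $\tau\pm1$ is a finite sum of monomials plus a remainder in any prescribed $\mathcal O_{p'}$. The inner product of monomials of orders $p$ and $p'$ is a constant times $\tau^{2a-p-p'}$.

**Lemma 8.** *In this setting, suppose that*

$$x_j(\tau)\in\mathbf nX(\tau)+I_\tau\xi_j+\mathcal O_2,\qquad g_j(\tau)\in I_\tau\gamma_j+\mathcal O_2,\qquad\varphi_j(\tau)=\Phi(\tau)+h_j\tau^{2a-2},\tag{14}$$

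$$\varphi_j'-\langle g_j,x_j'\rangle=O(\tau^{2a-4}).\tag{15}$$

*If $n_0$ is large, then (10) holds for the family consisting of $(0,0,0)$, with operator $\|R\|I$, and the triples $(x_j(n),g_j(n),\varphi_j(n))$, with operators $R_n$, for integers $n\ge n_0$.*

*Proof.* By Lemma 6(c), both $\varphi_j(n)$ and $\langle g_j(n),x_j(n)\rangle-\varphi_j(n)$ are positive and of order $n^{-\beta}$ for large $n$. Since $\|g_j(n)\|^2=O(n^{-\beta-1})$, the inequalities involving the origin hold.

For large integers $\tau,\tau'$, let $D$ and $D'$ be the left and right sides of (10) for the indices $(j,\tau)$ and $(k,\tau')$. Put $y_j=x_j-\mathbf nX$ and $r_j=g_j-I_\tau\gamma_j$. Then

$$\begin{aligned}D={}&B(\tau,\tau')+h_k\tau'^{\,2a-2}-h_j\tau^{2a-2}\\&-\langle g_j(\tau),y_k(\tau')-y_j(\tau)\rangle-\langle r_j(\tau),\mathbf n(X(\tau')-X(\tau))\rangle.\end{aligned}\tag{16}$$

Every term after $B$ is $O(\tau_*^{-\beta-1})$, and so is $D'$. By Lemma 6(b), $D\ge D'$ unless $|\log(\tau'/\tau)|\le C\tau_*^{-1/2}$. In this remaining range, $\tau'/\tau\to1$ uniformly as $n_0\to\infty$.

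Suppose first that $j\ne k$. The last term of (16) is then $o(\tau^{2a-2})$. Hence $\tau^{2-2a}(D-B)$ and $\tau^{2-2a}D'$ tend uniformly to the two sides of (13). As $B\ge0$, we get $D\ge D'$.

If $j=k$, then (15) and Lemma 6(c) give

$$D=\int_\tau^{\tau'}\!\!\int_\tau^s\langle g_j'(s'),x_j'(s)\rangle\,ds'\,ds+O\big(\tau^{2a-4}|\tau'-\tau|\big)\ge\frac{\tau^{2a-3}(\tau'-\tau)^2}{C}.$$

Here we used that $\tau'-\tau$ is an integer. On the other hand, $D'=O(\tau^{2a-4}(\tau'-\tau)^2)$, so again $D\ge D'$. $\square$

## 3. Main Results

We treat the block algorithm first and the two-kernel algorithm afterwards. Put $\underline\alpha_m=\alpha_m$ for $m\ne3$, and $\underline\alpha_3=3\sqrt5/8$.

**Theorem 9.** *Let $m\ge2$, and consider (4) with $L_j=1$.*

(a) *If $0<\beta<\underline\alpha_m$, then for every block $1$-smooth $\varphi$ with $\Omega\ne\emptyset$, every $x_0\in H$, and every $n\ge1$,*

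$$\varphi(x_n)-\min\varphi+\frac{\|x_n-x_0\|^2}{n}\le C(m,\beta)\,d(x_0,\Omega)^2\,n^{-\beta}.$$

(b) *If $\alpha_m<\beta<1$, then there are a block $1$-smooth $\varphi$ on $E^m$ with $0\in\Omega$ and a point $x_0$ such that*

$$\varphi(x_n)-\min\varphi\asymp n^{-\beta},\qquad\|x_n\|\asymp n^{(1-\beta)/2}.\tag{17}$$

*Proof.* Steps 1–3 prove (a), and Steps 4 and 5 prove (b).

*Step 1. We reduce (a) to an inequality between quadratic forms.* Read block indices modulo $m$. Let $z_0=x_0$ and $z_{t+1}=z_t-A_tz_t$, so that $x_n=z_{mn}$. Let $l=1$ if $m=2$, and $l=\lfloor m/2\rfloor+1$ otherwise. Put

$$p_k(t)=A_tz_{t+k},\qquad q(t)=\frac1m\sum_{k=l-m+1}^lp_k(t).$$

With sums over the cycle $mn\le t<m(n+1)$, we have $d_n=\sum p_0(t)$, and we define $q_n=\sum q(t)$ and $g_n=\frac1m\sum\nabla\varphi(z_t)$.

Condition (i) of Lemma 5 follows from (9) by averaging the inequalities $\varphi\ge\ell_{z_t}$. For (ii), note that $P_jq_n$ and $P_jg_n$ are averages of $A_jz_t$ over two windows of length $m$. These windows differ by a fixed shift of size less than $m$. The difference of the averages is therefore $P_j(v_{n+1}-v_n)$, where $v_n$ involves only gradients from cycles $n-1$ and $n$. By (9), condition (ii) holds.

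It remains to check (iii). In Steps 1–3, products of vectors denote inner products. We say that a quadratic form $W$ in the variables $p_k$, $|k|<m$, has *cost* $w\in\mathbf R$ if

$$\sum_{t\ge mk}W(t)\le w\sum_{n\ge k}\lambda_n+C(f_{k-1}-f_{k+2}),\quad\forall k\ge1,$$

with $C$ independent of $\varphi$, $x_0$, and $k$. Costs add under nonnegative linear combinations, and they pass to smaller forms. Since the blocks are orthogonal, (iii) states that

$$p_0^2+c^2q^2-\kappa p_0q\quad\text{has cost }\Gamma-\kappa.\tag{18}$$

*Step 2. We compute the costs of some basic forms.* For $1\le k<m$, inequality (8) gives

$$\varphi(z_t)-\varphi(z_{t+k})\ge\sum_{i=1}^k(p_0p_i)(t+k-i)+\tfrac12(p_k-p_0)^2(t),$$

$$\varphi(z_{t+k})-\varphi(z_t)\ge-\sum_{i=0}^{k-1}(p_0p_{-i})(t+i)+\tfrac12(p_{-k}-p_0)^2(t+k).$$

We sum over $t$. By (9), all the series converge absolutely, and shifting an argument produces only a boundary term of the permitted size. Thus

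$$p_0(p_1+\cdots+p_{k-1})+\tfrac12(p_0^2+p_k^2)\quad\text{has cost }k,\tag{19}$$

$$-p_0(p_{-1}+\cdots+p_{-k})+\tfrac12(p_{-k}^2-p_0^2)\quad\text{has cost }-k.\tag{20}$$

In the second inequality with $k=1$, we may also use block $t$ instead of block $t+1$. This shows that $-p_0^2+\frac12(p_1-p_0)^2$ has cost $-1$. Next, apply (7) to $z_t,z_{t+1},z_{t+2}$ with $i=t$ and $j=t+1$. It shows that

$$p_0(2p_1+p_2)+\tfrac14(p_1+p_2-2p_0)^2+\tfrac14(p_1-p_0)^2$$

has cost $3$ when $m\ge3$. Twice this form plus the preceding one equals $2p_0^2+p_1^2+\frac12(p_1+p_2)^2$. Consequently,

$$2p_0^2+\tfrac12(p_1+p_2)^2\quad\text{has cost }5.\tag{21}$$

*Step 3. We prove (18) with $2c/\Gamma=\underline\alpha_m$.* For $m=2$, the form (19) with $k=1$ equals $p_0^2+2q^2-2p_0q$. So we take $(c,\kappa,\Gamma)=(\sqrt2,2,3)$. For $m=3$, multiplying (21) by $2/5$ gives (18) with $(c,\kappa,\Gamma)=(3/\sqrt5,6/5,16/5)$.

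Now let $m\ge4$. Put $y_2=p_1+p_2$, $y_k=p_k$ for $3\le k\le l$, and $y_k=p_{k-m}$ for $l<k<m$. Unless stated otherwise, sums in this step run over $2\le k\le m-1$. Thus $mq=p_0+\sum y_k$. Let

$$W_k=p_0(y_2+\cdots+y_{k-1})+\tfrac12(p_0^2+y_k^2).$$

By (19)–(21), we have the following costs.

| Form | Cost |
|---|---|
| $\frac12p_0^2$ | $1$ |
| $W_2+\frac32p_0^2$ | $5$ |
| $W_k$, for $3\le k\le l$ | $k$ |
| $W_k-mp_0q$, for $l<k<m$ | $k-m$ |

Write $\delta=\pi/m$, $s=\sin\delta$, and $\chi=\cos^2\delta$. For $2\le k\le m-1$, define

$$\mu_k=\frac{4s\cos\delta}m\big(\cot(k-1)\delta-\cot k\delta\big)=\frac{4s^2\cos\delta}{m\sin(k-1)\delta\,\sin k\delta},\qquad r_k=\frac{\cos k\delta\,\sin(k-1)\delta}s.$$

Telescoping and the symmetry $\mu_k=\mu_{m+1-k}$ give

$$\sum_{k<i<m}\mu_i=\mu_kr_k+\frac{4\chi}m,\qquad\sum\mu_k=\frac{8\chi}m,\qquad\sum k\mu_k=\frac{4\chi(m+1)}m.\tag{22}$$

We also have

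$$\sum\frac1{\mu_k}=\frac{m^2}{8s^2},\qquad\sum r_k=1-\frac m2,\qquad\sum\mu_kr_k^2=2\chi-\frac{4\chi}m.\tag{23}$$

The first two identities in (23) follow from the product-to-sum formulas. For the third, write $\mu_kr_k^2=\frac4m\cos^2k\delta\,(\chi-s\cos\delta\cot k\delta)$. This expression vanishes at $k=1$, and its cotangent terms cancel when summed over $1\le k\le m-1$.

Set $\mu_1=4\chi(m-1)/m$. Since $m\ge4$,

$$\mu_1\ge6/m=3\mu_2.\tag{24}$$

Combine the forms in the table with the nonnegative weights $\mu_1-3\mu_2,\mu_2,\dots,\mu_{m-1}$. By (22), $W-Zp_0q$ has cost $8\chi-Z$, where

$$W=\tfrac12\mu_1p_0^2+\sum\mu_kW_k,\qquad Z=m\sum_{l<k<m}\mu_k=4\chi+4s\cos\delta\cot l\delta.$$

Completing squares and using (22), (23), and the Cauchy–Schwarz inequality, we find

$$\begin{aligned}W&=\chi p_0^2+4\chi p_0q+\tfrac12\sum\mu_k(y_k+r_kp_0)^2\\&\ge\chi p_0^2+4\chi p_0q+s^2(2q-p_0)^2\\&=p_0^2+4s^2q^2+(8\chi-4)p_0q.\end{aligned}$$

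This is (18) with $c=2s$, $\Gamma=4$, and

$$\kappa=Z+4-8\chi=4s\,\frac{\cos(l-1)\delta}{\sin l\delta}.$$

Here $\kappa=0$ for even $m$, and $\kappa=4s\tan(\delta/2)$ for odd $m$. In both cases $0\le\kappa\le2c$. Lemma 5 now proves (a), because $f_0\le\frac m2d(x_0,\Omega)^2$ by (8).

*Step 4. We construct a cell of every angle $\vartheta$ with $\alpha_m<\cos\vartheta<1$.* Let $\omega=\exp(2\pi\mathrm i/m)$ and $0<t<1$. For $m\ge3$, let $S=tI$ on $\mathbf C$. For $m=2$, let $S$ be $t$ times an orthogonal projection of rank one with $S1\ne0$. In both cases $S$ commutes with multiplication by $\omega$. Put

$$\zeta=m\Big(1-\frac{S1}{1-\omega}\Big).$$

For $m\ge3$, we have $\tan|\arg\zeta|=\frac t{2-t}\cot\frac\pi m$. For $m=2$, the number $\zeta$ ranges over the open disc with diameter $[1,2]$, which contains points of every argument in $(0,\arcsin\frac13)$. In either case we can choose $S$ so that $|\arg\zeta|=\vartheta$.

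Take $M=m$ and $\mathbf n=(1,\dots,1)$. On $\mathbf C^m$ define

$$z(\xi)=\sum_{i=0}^{m-1}\omega^i(\xi)_i,\qquad h(\xi)=\frac1m\Big\langle\zeta,\sum_{i=0}^{m-1}(\xi)_i\Big\rangle+\tfrac12\langle Sz(\xi),z(\xi)\rangle.$$

Let $\xi_0=((1-\omega)^{-1},0,\dots,0)$, and obtain $\xi_{j+1}$ from $\xi_j$ by subtracting $1$ in coordinate $j$. For $0\le j<m$, put $h_j=h(\xi_j)$ and $\gamma_j=\nabla h(\xi_j)$. Then $z(\xi_j)=\omega^j/(1-\omega)$, and so

$$(\gamma_j)_i=\frac\zeta m+\frac{\omega^{j-i}S1}{1-\omega},\qquad\sum_i(\gamma_j)_i=\zeta,\qquad(\gamma_j)_j=1.\tag{25}$$

Let $Q$ be the Hessian of $h$, and put $R=(Q+(1-t)I)^{-1}$. For $w=\xi_k-\xi_j$ with $j\ne k$, (25) shows that $Qw\ne0$. Hence $\langle Qw,w\rangle>\langle RQw,Qw\rangle$, which is (13). The diagonal blocks of $Q$ are at most $tI$, so those of $R^{-1}$ are at most $I$.

*Step 5. We construct the orbit.* Apply Lemma 6 with $\alpha=\alpha_m$, and take the cell of the resulting angle. Put $y(\tau)=\mathbf nX(\tau)+I_\tau\xi_0$. For $0\le j\le m$, let $x_j(\tau)$ agree with $y(\tau+1)$ in the blocks $i<j$ and with $y(\tau)$ in the other blocks. In particular, $x_m(\tau)=x_0(\tau+1)$.

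For $j<m$, let $g_j(\tau)$ agree with $x_j(\tau)-x_{j+1}(\tau)$ in block $j$ and with $I_\tau\gamma_j$ elsewhere. Then add $\eta_j\tau^{-1}X'(\tau)$ to its block $j+1$ (modulo $m$), where $\eta_j$ is a constant. Define $\varphi_j$ as in (14). By (25), all the conditions in (14) hold.

Expand $\varphi_j'-\langle g_j,x_j'\rangle$ in powers of $\tau$. The coefficient of $\tau^{2a-2}$ vanishes because $\Phi'=\langle Y,X'\rangle$. The coefficient of $\tau^{2a-3}$ is a constant minus $\eta_j$. We can therefore choose $\eta_j$ so that (15) holds.

The diagonal blocks of $R_n^{-1}$ are at most $I$, and $\|R\|^{-1}\le1$. Lemmas 8 and 3 thus give a block $1$-smooth function with $\varphi(0)=0$ and $\nabla\varphi(0)=0$ that interpolates the data for $n\ge n_0$. By construction,

$$x_{j+1}(n)=x_j(n)-A_jx_j(n).$$

So the orbit of (4) starting from $y(n_0)$ is $\{y(n_0+n)\}$, and (17) follows from (14). $\square$

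**Corollary 10.** *Let $\mathcal E_m(n)$ be the supremum of $(\varphi(x_n)-\min\varphi)/d(x_0,\Omega)^2$ for (4) with $L_j=1$, taken over all finite-dimensional spaces with $m$ blocks, all block $1$-smooth $\varphi$ with $\Omega\ne\emptyset$, and all $x_0\notin\Omega$. For each fixed $m\ge2$ with $m\ne3$,*

$$\mathcal E_m(n)=n^{-\alpha_m+o(1)}.$$

*Moreover, $n^{-\sqrt3/2-o(1)}\le\mathcal E_3(n)\le n^{-3\sqrt5/8+o(1)}$.*

*Proof.* The upper bounds are Theorem 9(a). For the lower bounds, restrict the function of Theorem 9(b) to $\bigoplus_j\operatorname{span}\{P_jx_0,\dots,P_jx_n\}$. This subspace contains the minimizer $0$ and all steps of the first $n$ cycles, so those cycles are unchanged. $\square$

Shorter steps do not prevent divergence.

**Corollary 11.** *For every $m\ge2$ and $L\in(0,1]$, there is a block $1$-smooth function on $E^m$ with a minimizer for which some orbit of $(I-LA_{m-1})\cdots(I-LA_0)$ is unbounded.*

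*Proof.* In Step 4, take $t<L$ and $R=(Q+(L-t)I)^{-1}$. All sufficiently small positive angles remain available. For $\alpha<\beta$ close to $1$, Step 5 gives a block $L$-smooth function with an unbounded orbit for unit steps. Divide this function by $L$. $\square$

**Theorem 12.** *Let $0<\sigma<\nu$, and put*

$$k_1=(1+\sigma)(1+\nu),\qquad k_2=(1+\sqrt{\sigma\nu})^2,\qquad\alpha(\sigma,\nu)=\frac{2\sqrt{k_1k_2}}{k_1+k_2}<1.$$

(a) *Let $V$ be self-adjoint with $\sigma I\le V\le\nu I$, and let $p\in\Omega$ and $x_0\in\operatorname{dom}\varphi$. If $0<\beta<\alpha(\sigma,\nu)$, then the sequence (3) satisfies (11) with $C=C(\sigma,\nu,\beta)$.*

(b) *There is a self-adjoint $V$ on $E^2$ with spectrum $\{\sigma,\nu\}$ that has the following property. For every $\beta\in(\alpha(\sigma,\nu),1)$, some Lipschitz convex $\varphi$ with $0\in\Omega$ has an orbit of (3) satisfying (17).*

*Proof.* Put $r=\sqrt{\sigma\nu}$, and note that $k_1-k_2=(\sqrt\nu-\sqrt\sigma)^2>0$.

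*Step 1. We prove (a).* Write $V=\sigma I+(\nu-\sigma)T$ with $0\le T\le I$. The operator $T$ is the compression of the orthogonal projection

$$\begin{pmatrix}T&\sqrt{T-T^2}\\\sqrt{T-T^2}&I-T\end{pmatrix}$$

on $H\oplus H$. Extending $\varphi$ by $+\infty$ off the first summand preserves the iterates. We may therefore assume that the spectrum of $V$ lies in $\{\sigma,\nu\}$.

Put $d'=x_n-u_n$ and $d''=u_n-x_{n+1}$. Then $Vd'\in\partial\varphi(u_n)$ and $d''\in\partial\varphi(x_{n+1})$. Both steps decrease $\varphi$, and

$$\lambda_n\ge\langle Vd',d'\rangle+\|d''\|^2.\tag{26}$$

We apply Lemma 5 with the equivalent inner product $\langle x,y\rangle_G=\langle Gx,y\rangle$, where $G=V+\sigma\nu I$. Take $v_n=0$ and

$$q_n=g_n=G^{-1}\frac{Vd'+rd''}{1+r}.$$

Condition (i) follows from (26) by averaging the two subgradient inequalities, and (ii) is trivial. Expanding on each of the two eigenspaces of $V$ gives the identity

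$$\|d_n\|_G^2+k_1k_2\|q_n\|_G^2-2k_2\langle q_n,d_n\rangle_G=(k_1-k_2)\big(\langle Vd',d'\rangle+\|d''\|^2\big).$$

By (26), condition (iii) holds with $c=\sqrt{k_1k_2}$, $\kappa=2k_2$, and $\Gamma=k_1+k_2$.

*Step 2. We construct cells.* Let

$$t=\sqrt{r(k_1-k_2)},\qquad V=\begin{pmatrix}r&t\\t&\sigma+\nu-r\end{pmatrix}.$$

This matrix has eigenvalues $\sigma$ and $\nu$. Choose $y\in\mathbf C$ with $k_1|y|^2+t\operatorname{Re}y<0$, and put $w=(1-ty)/(1+r)$. Take $M=2$, $\mathbf n=(1,0)$, $R=0$, and

$$\xi_0=0,\qquad\xi_1=-(w,y),\qquad\gamma_0=(1-w,-y),\qquad\gamma_1=V(w,y).$$

Both $\gamma_j$ have first coordinate $\zeta=(r+ty)/(1+r)$. Furthermore,

$$\langle\gamma_1-\gamma_0,\xi_1-\xi_0\rangle=-\frac{k_1|y|^2+t\operatorname{Re}y}{1+r}>0.$$

Hence $h_1-h_0$ can be chosen so that (13) holds. As $y$ varies, $\zeta$ fills a positive multiple of the open disc with diameter $[k_2,k_1]$. This gives every angle with $\alpha(\sigma,\nu)<\cos\vartheta<1$.

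*Step 3. We construct the orbit.* Apply Lemma 6 with $\alpha=\alpha(\sigma,\nu)$, and take the cell of the resulting angle. For a constant $\eta$, put

$$x_0(\tau)=\mathbf nX(\tau),\qquad x_1(\tau)=x_0(\tau)+I_\tau\xi_1+\eta\tau^{-1}\mathbf nX'(\tau),$$

$$g_1(\tau)=V(x_0(\tau)-x_1(\tau)),\qquad g_0(\tau)=x_1(\tau-1)-x_0(\tau).$$

These curves satisfy (14). We are also free to add a common constant $h$ to $h_0$ and $h_1$. In $\varphi_j'-\langle g_j,x_j'\rangle$, the coefficient of $\tau^{2a-2}$ vanishes. Up to fixed additive constants, the coefficient of $\tau^{2a-3}$ is $(2a-2)h-\eta$ for $j=0$ and $(2a-2)h+r\eta$ for $j=1$. We choose $h$ and $\eta$ to make both coefficients zero, which gives (15).

Let $\varphi$ be the supremum of $0$ and the affine functions $\varphi_j(n)+\langle g_j(n),\cdot-x_j(n)\rangle$ for $n\ge n_0$. By Lemma 8, $\varphi(0)=0$, $\varphi(x_j(n))=\varphi_j(n)$, and $g_j(n)\in\partial\varphi(x_j(n))$. The slopes are bounded, so $\varphi$ is Lipschitz. The definitions of $g_1$ and $g_0$ are the optimality conditions for (3). Hence $\{x_0(n_0+n)\}$ is an orbit, and it satisfies (17). $\square$

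Finally, we insert a viscosity term into each block step. The proof is the standard argument for following a Tikhonov path; compare [19].

**Proposition 13.** *Let $\varphi$ be block $1$-smooth with $\Omega\ne\emptyset$, and let $\theta_n=16m^2/(n+32m^2)$. Obtain $x_{n+1}$ from $z=x_n$ by replacing $P_jz$, successively for $j=0,\dots,m-1$, with*

$$\theta_nP_jx_0+(1-\theta_n)(P_jz-A_jz).$$

*Then $x_n\to P_\Omega x_0$ strongly, and $\varphi(x_n)-\min\varphi\le8m^2(m+1)\,d(x_0,\Omega)^2/n$ for $n\ge1$.*

*Proof.* Assume that $x_0=0$ and $\min\varphi=0$, and let $p=P_\Omega0$. Put $N_n=n+16m^2$, $\varepsilon_n=16m^2/N_n$, and $F_n=\varphi+\frac{\varepsilon_n}2\|\cdot\|^2$. The minimizer $y_n$ of $F_n$ satisfies $\|y_n\|\le\|p\|$ and $\varphi(y_n)\to0$, and so $y_n\to p$.

Cycle $n$ is a cycle of (4) for $F_n/(1+\varepsilon_n)$, which is block $1$-smooth and $\theta_n$-strongly convex. By (9), it multiplies the optimality gap by at most $1-\theta_n/(4m^2)\le1-2/N_n$. Let

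$$a_n=\frac{2}{\varepsilon_n}\big(F_n(x_n)-F_n(y_n)\big)\ge\|x_n-y_n\|^2.$$

Using $F_n(y_{n+1})\ge F_n(y_n)$ and $\varepsilon_n/\varepsilon_{n+1}=1+1/N_n$, we get

$$a_{n+1}\le\Big(1-\frac1{N_n}\Big)a_n+\frac1{N_n}\big(\|p\|^2-\|x_{n+1}\|^2\big).$$

By (8), $a_0\le m\|p\|^2$, and hence $a_n\le m\|p\|^2$ for all $n$. It follows that $\varphi(x_n)\le\frac{\varepsilon_n}2(m+1)\|p\|^2$, which gives the stated rate. The sequence is bounded and its weak cluster points lie in $\Omega$, so $\liminf\|x_n\|\ge\|p\|$. Lemma 4 gives $a_n\to0$, and therefore $x_n\to p$. $\square$

*Remark 14.* The exact exponent for three blocks remains undetermined, because (24) fails at $m=3$. We also do not decide whether Theorems 9(a) and 12(a) hold at the critical value of $\beta$.
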